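\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\gf{{\sf g}}
\def\hg{h_{\mathrm G}}
\def\EP{{\sf N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Ford Circles and the Secrecy Capacity of the Gaussian Wiretap Channel
with a Helping Interferer and a Noiseless Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interferer can protect a confidential message that it does not know, but
the known bounds on the resulting secrecy capacity generally do not meet at
high power. This paper considers the Gaussian wiretap channel with a helping
interferer and cross gains $a$ and $b$, mainly in the worst case of a
noiseless eavesdropper. Suppose that $\lambda=\sqrt{ab}$ lies in $(1/2,1)$,
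that the transmitter's power is unconstrained, and that the interferer has
normalized power $S\ge4$. It is shown that the secrecy capacity equals
$\frac12\log\min\{1+(1-\lambda)^2S,\sqrt S\}$ if and only if the point
$\lambda+i/\sqrt S$ lies in no open Ford disc other than the one at $1$. For
every irrational $\lambda$ in this range, the formula thus holds on infinitely
many intervals of $S$ and fails between them. It follows that the secrecy
capacity of the original, noisy model has no general formula built from
arithmetic, logarithms, exponentials and finite-dimensional optimization.
Outside the Ford discs, the capacity against a noiseless eavesdropper is also
found for $\lambda>1$ with an unconstrained interferer and transmit power
above a threshold, and in an explicit unbounded region of finite powers.
\end{abstract}

\section{Introduction}

A wireless signal reaches every receiver in range, and each receiver hears it
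added to the other signals in the air. The first fact exposes a message to an
eavesdropper. The second lets a friendly node conceal the message without
knowing it. Tang, Liu, Spasojevi\'c and Poor \cite{TLSP08,TLSP11} studied this
extension of the wiretap channel \cite{Wyner,CK} under the name
\emph{wiretap channel with a helping interferer} (WTC-HI). They gave a secrecy
rate achievable with Gaussian codebooks, its power-unconstrained limit, and a
Sato-type upper bound. For a fully connected channel that is not degraded,
their rate stays bounded as the powers grow, while their upper bound does not.

In this paper we find the secrecy capacity exactly on unbounded sets of
powers, and we show that arithmetic governs where the formula is valid. The
exact results concern a noiseless eavesdropper, so the secrecy obtained does
not depend on the quality of its receiver. Let $a$ and $b$ be the cross gains,
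let $\lambda=\sqrt{ab}\in(1/2,1)$, let the transmitter's power be
unconstrained, and let $S\ge4$ be the interferer's normalized power. Our main
result is that the secrecy capacity equals
\[
\tfrac12\log\min\bigl\{1+(1-\lambda)^2S,\ \sqrt S\bigr\}
\]
\emph{if and only if}
\begin{equation}\label{ford}
q^2+(q\lambda-p)^2S\ \ge\ \sqrt S
\qquad\text{for every reduced fraction } p/q\ne1 .
\end{equation}
The necessity of (\ref{ford}) is a statement about all codes. For irrational
$\lambda$, the capacity joins and leaves the curve $\frac14\log S$ infinitely
often, at powers set by the continued fraction of $\lambda$. We deduce that no
expression of the kind used in \cite{TLSP08} can be the secrecy capacity of
the noisy channel for all gains and powers. Under the analogous arithmetic
condition, we also find the capacity in two further explicit regimes, one of
which has both powers finite. For a noisy but sufficiently strong
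eavesdropper, the same expressions are accurate to within a term inversely
proportional to the power. We do not determine the capacity where
(\ref{ford}) fails.

Related work begins with cooperative jamming \cite{TY} and noise forwarding
\cite{LE}. He and Yener \cite{HY} aligned two lattice codes at the
eavesdropper and obtained unbounded secrecy rates. Xie and Ulukus \cite{XU}
showed that there is $1/2$ secure degree of freedom for almost all gains.
Fritschek and Wunder \cite{FW} obtained constant-gap results in some parameter
ranges, Chen and Geng \cite{CG} found the generalized degrees of freedom of
the symmetric channel, and finite-power lattice rates for the multiple-access
version appear in \cite{BSP}. These results leave at least an additive
constant undetermined.

Our scheme uses the alignment of \cite{HY,XU}, and the receiver decodes two
users of one linear code as in \cite{OE,ZG}. Our upper bound follows \cite{XU}
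in adding two inequalities in which the interferer's entropy has opposite
signs. We make their constants exact by using auxiliary receivers, in the
spirit of \cite{GN}. Etkin and Ordentlich \cite{EO} used sumset inequalities
to show that rational gains reduce the degrees of freedom of interference
channels. The loss found here occurs at finite power and at irrational gains
as well. Its proof draws on entropy sumset inequalities \cite{KM,GGMT} and on
the use of transportation inequalities in \cite{PW}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:ach} derives the
achievable rate, and Section~\ref{sec:upper} states the upper bound.
Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:num} gives
a numerical example, and Section~\ref{sec:conc} concludes. The converse proofs
are in the appendices.

\section{System Model}\label{sec:model}

In the model of \cite{TLSP08}, the intended receiver observes
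$X_1+\sqrt bX_2+Z_1$ and the eavesdropper observes $\sqrt aX_1+X_2+Z_2$. Here
$a,b>0$, the noises are i.i.d.\ standard Gaussian, and the inputs have average
powers at most $\bar P_1$ and $\bar P_2$. Put $X=X_2/\sqrt a$ and
\[
\lambda=\sqrt{ab},\qquad \nu=1/a,\qquad P=\bar P_1,\qquad S=\bar P_2/a .
\]
After the eavesdropper's output is rescaled, the channel is
\begin{equation}\label{model}
Y_1=X_1+\lambda X+Z_1,\qquad Y_2=X_1+X+\sqrt\nu\,Z_2,
\end{equation}
with $\frac1nE|X_1^n|^2\le P$ and $\frac1nE|X^n|^2\le S$.

The transmitter maps a uniform message $W$ to $X_1^n$ by a stochastic encoder.
The interferer's sequence $X^n$ may have any distribution, but it is
independent of $(W,X_1^n)$. All parties know the code. A rate is achievable if
the receiver's error probability and the leakage $\frac1nI(W;Y_2^n)$ both tend
to zero. The secrecy capacity $C_\nu(P,S)$ is the supremum of the achievable
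rates. It is nondecreasing in $P$, $S$ and $\nu$.

We allow $\nu=0$, the \emph{noiseless eavesdropper}. We also allow one of the
two powers to be infinite. The capacity is then the supremum over that power,
and the expressions below are read as limits. Logarithms are natural, and
\[
\gf(x)=\tfrac12\log(1+x),\qquad \hg(x)=\tfrac12\log(2\pi ex).
\]

Our results involve the quadratic form
\[
Q(u,v)=\frac{u^2}{P}+\frac{v^2}{S}+(u+\lambda v)^2,
\qquad \Delta=\det Q=\frac{1+P+\lambda^2S}{PS}.
\]
For Gaussian inputs, $Q$ is the inverse of the covariance of $(X_1,X)$ given
$Y_1$. With $m=PS/(P+S)$, define
\begin{equation}\label{rates}
R_u=\tfrac12\log\bigl(m\,Q(1,-1)\bigr)=\gf\bigl((1-\lambda)^2m\bigr),\qquad
R_*=\tfrac12\log\bigl(m\sqrt\Delta\bigr)
=\tfrac14\log\frac{PS(1+P+\lambda^2S)}{(P+S)^2}.
\end{equation}
The rate $R_u$ is the Sato-type bound $\max I(X_1,X;Y_1|Y_2)$ of
\cite{TLSP08} for $\nu=0$, so $C_0\le R_u$. Note that $R_*=\frac14\log S$ for
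$P=\infty$, and $R_*=\frac14\log(\lambda^2P)$ for $S=\infty$.

\section{Achievable Secrecy Rate}\label{sec:ach}

\subsection{Achievable Rate with a Common Linear Code}

Let $Q_{\min}$ be the minimum of $Q$ over nonzero integer vectors.

\begin{theorem}\label{th:ach}
For all $\lambda,P,S>0$ and $\nu\ge0$,
\[
C_\nu(P,S)\ \ge\ \tfrac12\log\bigl(m\min\{\sqrt\Delta,\,Q_{\min}\}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
By monotonicity and the continuity of the right side, we may take $\nu=0$ and
both powers finite.

\emph{Constellations.} Let $\delta\to0$ and $c=\hg(\delta^{-2})$. Quantizing
and truncating Gaussian variables gives independent, symmetric, finitely
supported integer variables $U,V$ with $\delta^2EU^2<P$, $\delta^2EV^2<S$ and
\[
H(U)\ge c+\tfrac12\log P-o(1),\qquad H(V)\ge c+\tfrac12\log S-o(1).
\]
Put $X_1=\delta U$ and $X=\delta V$. If an integer vector has an estimate with
error covariance $\Sigma$, its conditional entropy is at most
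$\frac12\log\det(2\pi e(\Sigma+I/12))$, as one sees by adding a uniform
dither. Using linear estimates, we obtain
\begin{align}
H(U|U+V)&=H(U)+H(V)-H(U+V)\ge c+\tfrac12\log m-o(1),\label{e1}\\
H(U,V|Y_1)&\le2c-\tfrac12\log\Delta+o(1).\label{e2}
\end{align}
For a basis $(\mathbf w,\mathbf w')$ of $\mathbb Z^2$, write
$(U,V)=K\mathbf w+K'\mathbf w'$. The best linear estimate of $\delta K$ from
$(Y_1,K')$ has mean square error at most $1/Q(\mathbf w)$. Hence, uniformly
over the basis,
\begin{equation}\label{e3}
H(U,V|Y_1,K')\le c-\tfrac12\log Q_{\min}+o(1).
\end{equation}

Fix $\epsilon>0$, let
$\rho=c-\frac12\log\min\{\sqrt\Delta,Q_{\min}\}+2\epsilon$, and fix a small
$\delta$. Consider the differences of points in the support of $(U,V)$. Choose
a prime $N$ that exceeds, in absolute value, all their coordinates and all
their pairwise determinants. If $L$ is a nonzero linear form on
$\mathbb F_N^2$, the differences that it annihilates are collinear over
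$\mathbb Q$. Thus $L(U,V)$ determines $K'$ for some basis. By (\ref{e2}) and
(\ref{e3}),
\begin{equation}\label{e4}
H(U,V|Y_1)<2\rho-\epsilon,\qquad
H(U,V|Y_1,L(U,V))<\rho-\epsilon\quad\text{for all }L\ne0 .
\end{equation}

\emph{Decoding.} Take $n$ i.i.d.\ copies. Let $\mathsf H$ be a uniformly random
matrix over $\mathbb F_N$ with $n$ columns and $k=\lceil n\rho/\log N\rceil$
rows, and let $D=(\mathsf HU^n,\mathsf HV^n)$. Given $Y_1^n$, list the pairs
$(u^n,v^n)$ that satisfy two conditions. Their posterior probability is at
least $e^{-n(2\rho-\epsilon)}$. For every $L\ne0$, their posterior probability
given also the sequence $L(u^n,v^n)$ is at least $e^{-n(\rho-\epsilon)}$. By
(\ref{e4}) and the law of large numbers, the true pair is listed with
probability tending to one.

Consider another listed pair. If $u^n-U^n$ and $v^n-V^n$ are linearly
independent over $\mathbb F_N$, the pair has the same value of $D$ with
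probability $N^{-2k}\le e^{-2n\rho}$. There are at most $e^{n(2\rho-\epsilon)}$
such pairs. Otherwise $L(u^n,v^n)=L(U^n,V^n)$ for some $L\neq0$. There are at
most $N^2e^{n(\rho-\epsilon)}$ such pairs, and each has the same $D$ with
probability $N^{-k}\le e^{-n\rho}$. The union bound and Fano's inequality give
a fixed $\mathsf H$ with $H(U^n|Y_1^n,D)=o(n)$.

\emph{Secrecy.} The output $Y_2^n$ is equivalent to $U^n+V^n$, and this sum
together with $\mathsf HU^n$ determines $D$. Therefore
$H(U^n|Y_2^n,D)\ge nH(U|U+V)-k\log N$.

Given $D=d$, the sequences $U^n$ and $V^n$ are still independent. An
interferer that sends independent blocks from its conditional law thus creates
a memoryless wiretap channel on blocks. The rate
$I(U^n;Y_1^n|D=d)-I(U^n;Y_2^n|D=d)$ per block, if positive, is achievable on
it \cite{CK}. Time sharing among the values $d$ on a fixed public schedule, in
the proportions $\Pr\{D=d\}$, meets both power constraints. As $n\to\infty$,
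the rate per channel use is at least $H(U|U+V)-\rho$. Now use (\ref{e1}) and
let $\delta$ and $\epsilon$ tend to zero.
\end{IEEEproof}

\subsection{Ford Discs}

Associate with the channel the point
\[
z=\frac{\lambda+i\sqrt\Delta}{1+1/P}
\]
of the upper half-plane. For $P=\infty$ it is $\lambda+i/\sqrt S$. A direct
calculation gives $Q(p,-q)/\sqrt\Delta=|qz-p|^2/\operatorname{Im}z$. For
coprime $p$ and $q$, the inequality $Q(p,-q)<\sqrt\Delta$ therefore says that
$z$ belongs to
\[
F_{p/q}=\{z:\ |qz-p|^2<\operatorname{Im}z\}.
\]
This is the open \emph{Ford disc} \cite{Ford}, which has diameter $1/q^2$ and
touches the real axis at $p/q$. We count $F_{1/0}=\{\operatorname{Im}z>1\}$ as
a Ford disc. The discs are disjoint, because
$Q(\mathbf w)Q(\mathbf w')\ge\Delta$ for linearly independent integer vectors.
Theorem~\ref{th:ach} thus achieves $R_*$ when $z$ lies in no Ford disc, and
$R_u$ when $z$ lies in the closure of $F_{1/1}$.

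\section{Upper Bound}\label{sec:upper}

For $\nu<1$, that is, for an eavesdropper stronger than the receiver, put
$\sigma=(1-\lambda)^2/(1-\nu)$. In the original parameters, the condition
$\sigma\le\lambda^2$ reads $1+b\le2\sqrt{ab}$. For $\nu=0$ it reads
$\lambda\ge1/2$.

\begin{theorem}\label{th:up}
Let $0\le\nu<1$. Then $C_\nu(P,S)\le R_*+\frac14\log(1+\eta)$ in each of the
following cases.
\begin{itemize}
\item[(A)] $P=\infty$, $\lambda<1$, $\sigma\le\lambda^2$ and
$\lambda(1-\lambda)S\ge1$. Here $\eta=\nu/S$.
\item[(B)] $S=\infty$, $\lambda>1$ and
$\sigma+\lambda^2/((\lambda-1)P)\le\lambda^2$. Here $\eta=\lambda\nu/P$.
\item[(C)] $4/5\le\lambda<1$, $\nu\le9/10$, $\lambda(1-\lambda)S\ge5$ and
$4(S+\nu)\le P<\infty$. Here $\eta=\nu/((1-\lambda)S)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

In case (A), the proof uses the Sato-type argument twice. Applied to the
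intended receiver, it bounds the secrecy rate by the information that the
interferer's signal carries. Applied to a much noisier copy of the receiver,
it bounds the sum of these two quantities. Comparison with
Theorem~\ref{th:ach} gives the following.

\begin{corollary}\label{cor:exact}
If $z$ lies in the closure of $F_{1/1}$, then $C_0(P,S)=R_u$. If $z$ lies in
no Ford disc and one of the cases of Theorem~\ref{th:up} holds, then
\[
R_*\le C_\nu(P,S)\le R_*+\tfrac14\log(1+\eta).
\]
In particular, for $\nu=0$ the secrecy capacity is then exactly $R_*$.
\end{corollary}

\section{Power-Unconstrained Secrecy Capacity}\label{sec:main}

Inside the other Ford discs the scheme of Theorem~\ref{th:ach} falls short of
$R_*$. We now show that, for $P=\infty$ and $1/2<\lambda<1$, so does every
code. To include the noisy model, write
\[
C_0(S)=C_0(\infty,S),\qquad
C_{0+}(S)=\lim_{\nu\downarrow0}C_\nu(\infty,S)\ \ge\ C_0(S).
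\]

\begin{proposition}\label{prop}
Let $1/2<\lambda<1$ and $\lambda(1-\lambda)S\ge1$. If
$C_{0+}(S)\ge\frac14\log S$, then $q^2+(q\lambda-p)^2S\ge\sqrt S$ for all
integers $p$ and $q\ge1$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:only}.
\end{IEEEproof}

The proof shows that a code attaining $\frac14\log S$ must behave like a
lattice code. Its two inputs then collide at the receiver whenever $\lambda$
is too close to a fraction.

\begin{theorem}\label{th:main}
Let $1/2<\lambda<1$ and $S\ge4$. If (\ref{ford}) holds, then
\begin{equation}\label{cap}
C_0(S)=C_{0+}(S)=\tfrac12\log\min\bigl\{1+(1-\lambda)^2S,\ \sqrt S\bigr\}.
\end{equation}
If (\ref{ford}) fails, then $C_0(S)$ and $C_{0+}(S)$ are both strictly smaller
than the right side of (\ref{cap}).
\end{theorem}

\begin{IEEEproof}
Condition (\ref{ford}) says that $z$ lies in no Ford disc other than
$F_{1/1}$. Suppose first that $z$ is in the closure of $F_{1/1}$. Then
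(\ref{ford}) holds and the right side of (\ref{cap}) is $R_u$, which is
achievable. Inequality (\ref{L2}) of Appendix~\ref{app:up} gives
$C_\nu\le\gf(\sigma S)$, and this tends to $R_u$ as $\nu\downarrow0$.

The function $1+(1-\lambda)^2S-\sqrt S$ is convex in $\sqrt S$. It is negative
at $S=4$ and at $S=1/(\lambda(1-\lambda))$. In the remaining case we therefore
have $\lambda(1-\lambda)S>1$, and the right side of (\ref{cap}) is $R_*$. Case
(A) of Theorem~\ref{th:up} applies for small $\nu$. If $z$ is in no Ford disc,
Corollary~\ref{cor:exact} gives (\ref{cap}). Otherwise Proposition~\ref{prop}
gives $C_{0+}(S)<R_*$.
\end{IEEEproof}

\begin{corollary}\label{cor:int}
For every irrational $\lambda\in(1/2,1)$, the set of $S\ge4$ with
$C_0(S)=\frac14\log S$ is unbounded and consists of infinitely many disjoint
compact intervals of positive length. For almost every such $\lambda$, its
density on the scale of $\log S$ is $1-3/\pi$. The same holds for $C_{0+}$.
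\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{th:main}, this is the set on which $z$ is in no Ford disc. The
line $\operatorname{Re}z=\lambda$ meets $F_{p/q}$ exactly when
$|\lambda-p/q|<1/(2q^2)$. This holds for infinitely many fractions, all of
them convergents of $\lambda$ \cite[Ch.~X]{HW}. The resulting open intervals
of $S$ are bounded and disjoint, and only finitely many meet a bounded set. No
two share an endpoint, since Ford circles touch only at points with rational
real part. This proves the first claim.

The union of the Ford discs is the preimage of the region
$\operatorname{Im}z>1$ of the modular surface. That region has area $1$ out of
a total of $\pi/3$. The path of $z$ is a geodesic with arc length
$\frac12\log S$. For almost every $\lambda$ it equidistributes, by ergodicity
of the geodesic flow \cite[Ch.~9]{EW}.
\end{IEEEproof}

Call a function \emph{elementary} if it is first-order definable, with real
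parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This covers every finite
expression made of arithmetic operations, logarithms, exponentials, case
distinctions, and suprema and infima over finitely many real variables. Both
bounds of \cite{TLSP08} are elementary. So is any single-letter expression
optimized over a fixed number of jointly Gaussian variables, with or without
time sharing.

\begin{corollary}\label{cor:no}
The secrecy capacity $C_s(a,b,\bar P_1,\bar P_2)$ of the noisy Gaussian WTC-HI
is not an elementary function of its four parameters. For each irrational
$\lambda\in(1/2,1)$, the function $C_0(S)$ is not elementary either.
\end{corollary}

\begin{IEEEproof}
By Wilkie's theorem \cite{Wilkie}, the zero set of an elementary function of
one variable is a finite union of points and intervals. By
Corollary~\ref{cor:int}, neither $C_0$ nor $C_{0+}$ is elementary for
irrational $\lambda\in(1/2,1)$. Finally,
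$C_{0+}(S)=\inf_a\sup_{P}C_s(a,\lambda^2/a,P,aS)$.
\end{IEEEproof}

\begin{remark}
The loss inside the discs is also present at finite parameters. In the setting
of Theorem~\ref{th:main}, if (\ref{ford}) fails, then $C_\nu(P,S)<R_*$ for all
sufficiently small $\nu$ and sufficiently large finite $P$. This follows from
$C_\nu(P,S)\le C_\nu(\infty,S)$ and the continuity of $R_*$ at $P=\infty$.
\end{remark}

\section{Numerical Example}\label{sec:num}

Let $ab=1/3$ and $P=\infty$. As $S$ increases from $4$, the point $z$ passes
through the discs at $1/1$, $1/2$ and $4/7$. Theorem~\ref{th:main} gives the
following, with rounded endpoints.
\[
\begin{array}{c|c|c}
\text{range of }S&\text{disc}&C_0(S)\\ \hline
4\text{ to }18.44&F_{1/1}&\gf((1-\lambda)^2S)\\
18.44\text{ to }20.07&\text{none}&\frac14\log S\\
20.07\text{ to }1392&F_{1/2}&<\frac14\log S\\
1392\text{ to }2917&\text{none}&\frac14\log S\\
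2917\text{ to }2.79\times10^5&F_{4/7}&<\frac14\log S
\end{array}
\]
Now take the noisy channel with $a=3$, $b=1/9$ and $\bar P_2=6000$, so that
$S=2000$. By Corollary~\ref{cor:exact}, its power-unconstrained secrecy
capacity lies between $2.7414$ and $2.7416$ bits. The Gaussian-codebook rate
of \cite{TLSP08} is less than $0.80$ bits, and the Sato-type bound exceeds
$4.24$ bits.

\section{Conclusions}\label{sec:conc}

For a noiseless eavesdropper, an unconstrained transmitter, $1/4<ab<1$ and
$S\ge4$, we have given a closed-form upper bound on the secrecy capacity of
the Gaussian WTC-HI and determined exactly where it is attained. The answer is
described by the Ford discs, and it rules out an elementary general formula
for the noisy channel. We have not found the capacity inside the discs other
than $F_{1/1}$, and we have not proved that avoiding the discs is necessary
throughout cases (B) and (C). For a noisy eavesdropper, the gap
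$\frac14\log(1+\eta)$ of Corollary~\ref{cor:exact} remains.

\appendices

\section{Proof of Theorem \ref{th:up}}\label{app:up}

In both appendices, signals are vectors in $\mathbb R^n$. Entropies, mutual
informations, Fisher informations and mean square errors are divided by $n$,
and $\|A\|^2=\frac1nE|A|^2$. The entropy power is $\EP(A)=e^{2h(A)}/(2\pi e)$.
The symbols $G,G',G''$ denote independent standard Gaussian vectors. We put
\[
I_X(s)=I(X;\sqrt sX+G),\qquad B_t=\lambda X+\sqrt t\,G .
\]
The function $I_X$ is nondecreasing and concave \cite{GSV}. We may write
$Y_1=X_1+B_1$, and $h(B_1)=\hg(1)+I_X(\lambda^2)$.

For a given code, let $r=I(W;Y_1)-I(W;Y_2)$. By Fano's inequality and the
secrecy condition, it suffices to bound $r$. We may subtract the means of the
inputs. Since $r$ depends only on the two marginal channels, we may couple the
noises differently in each bound. Let
\[
X'=X+\sqrt\nu Z_2,\qquad S'=S+\nu,\qquad m'=PS'/(P+S').
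\]
Then $Y_2=X_1+X'$, and $X'$ can be estimated linearly from $Y_2$ with mean
square error at most $m'$.

\begin{lemma}\label{lem:three}
Let $\nu<1$ and $\lambda\neq1$, and let $P,S$ be finite. If $\lambda<1$ and
$t\ge1$, then
\begin{equation}\label{L1}
r+I_X(\lambda^2)\le h(Y_1)-h(X_1+B_t)+h(B_t)-\hg(1)
+\gf\Bigl(\frac{(1-\lambda)^2m'}{t-\lambda^2\nu}\Bigr)-\Gamma(t),
\end{equation}
where $\Gamma(t)=I(X_1;Y_1|W)-I(X_1;X_1+B_t|W)\ge0$. For any $\lambda\ne1$,
with $T=\sqrt\sigma X+G$,
\begin{equation}\label{L2}
r\le I(X;T|Y_2)=I_X(\sigma)-I(T;Y_2).
\end{equation}
If $0<\theta<1$, $\gamma=\theta(1-\theta)P$ and
$V=X'+\theta X_1+\sqrt\gamma\,G''$, then also
\begin{equation}\label{L3}
r\le I_X(\sigma+1/\gamma)-h(V)+\hg(\theta P+\nu)
+\gf\Bigl(\frac{(1-\theta)m'}{\theta P}\Bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the chain rule,
\[
I(W;Y_1)-I(W;X_1+B_t)=h(Y_1)-h(B_1)-h(X_1+B_t)+h(B_t)-\Gamma(t).
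\]
Realize $B_t$ as $\lambda X'+\sqrt{t-\lambda^2\nu}\,G'$. Then
$X_1+B_t-Y_2=(\lambda-1)X'+\sqrt{t-\lambda^2\nu}\,G'$, so
\[
I(W;X_1+B_t)-I(W;Y_2)\le I(W;X_1+B_t|Y_2)
\le\gf\bigl((1-\lambda)^2m'/(t-\lambda^2\nu)\bigr).
\]
Adding the two displays gives (\ref{L1}).

Next realize $Z_1$ as $\sqrt\nu Z_2+\sqrt{1-\nu}\,G'$. Then $Y_1-Y_2$ is a
multiple of $T$, with $G=\pm G'$. Since $(W,Y_2)\to X\to T$ is a Markov chain,
$r\le I(W;T|Y_2)\le I(X;T|Y_2)$. This is (\ref{L2}).

The noise in $T$ is independent of $(X,V,Y_2)$, so
\[
I(X;T|Y_2)\le I(V;T|Y_2)+I(X;T|V)=I(V;T|Y_2)+I(X;T,V)-I(X;V).
\]
As $V-\theta Y_2=(1-\theta)X'+\sqrt\gamma G''$, the first term is at most
$\gf((1-\theta)^2m'/\gamma)$. Revealing $(X_1,Z_2)$ shows that
$I(X;T,V)\le I_X(\sigma+1/\gamma)$. Finally
$h(V|X)\le\hg(\nu+\theta^2P+\gamma)=\hg(\theta P+\nu)$. This proves
(\ref{L3}).
\end{IEEEproof}

For $\lambda<1$, put $\tau=\lambda(1-\lambda)S'$, $t_0=\tau+\lambda^2\nu$ and
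$s=\lambda S'$. Then $\|B_{t_0}\|^2\le\lambda^2S+t_0=s$.

\emph{Case (A).} Take any finite $P$. Apply (\ref{L1}) at $t_0$, with
$h(Y_1)\le h(X_1+B_{t_0})$ and $m'\le S'$. This gives
\[
r+I_X(\lambda^2)\le\tfrac12\log(\lambda S')+\tfrac12\log(1/\lambda)
=\tfrac12\log S'.
\]
By (\ref{L2}), $r\le I_X(\lambda^2)$. Hence $r\le\frac14\log(S+\nu)$.

\emph{Case (B).} Take any finite $S$, and let $\theta=1/\lambda$. The
hypothesis is $\sigma+1/\gamma\le\lambda^2$. In particular
$\lambda^2\gamma\ge1$, so $\lambda V$ is distributed as $Y_1$ plus independent
noise, and $h(V)\ge h(Y_1)-\log\lambda$. Using $m'\le P$ in (\ref{L3}),
\[
r\le I_X(\lambda^2)-h(Y_1)+\hg(P/\lambda+\nu)+\tfrac32\log\lambda .
\]
Also $r\le I(X_1;Y_1)=h(Y_1)-\hg(1)-I_X(\lambda^2)$. Adding the two bounds
gives $r\le\frac14\log(\lambda^2(P+\lambda\nu))$.

\emph{Case (C).} We need two facts, which are used again in
Appendix~\ref{app:only}. Talagrand's inequality \cite{Tal} states that the
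squared quadratic Wasserstein distance of a law from $\mathcal N(0,sI)$ is at
most $2s$ times its relative entropy with respect to that law. Thus, for any
$s>0$, a vector $A$ with $\EP(A)=xs$ can be coupled with
$G_0\sim\mathcal N(0,sI)$ so that
\begin{equation}\label{tal}
\|A-G_0\|^2\le\|A\|^2-s-s\log x .
\end{equation}
Second, if a Gaussian vector $G_1$ is independent of $(A,A')$, then expanding
$I(A';A+G_1)$ in two ways gives
\begin{equation}\label{swap}
h(A+G_1)\ge h(A')-h(A'|A+G_1)+h(G_1).
\end{equation}

Define $x,y\in(0,1]$ by $\EP(B_{t_0})=xs$ and $\EP(X_1+B_{t_0})=y(P+s)$. Let
$v=1+P+\lambda^2S$ and $\kappa=(t_0-1)/v$, so that $P+s=v+t_0-1$. The entropy
power inequality \cite{CT} gives
\begin{equation}\label{C1}
\EP(Y_1)\le y(P+s)-(t_0-1)\le yv\,[1-\kappa(1-y)].
\end{equation}

Couple $B_{t_0}$ with $G_0$ as in (\ref{tal}), independently of $X_1$. Then
$\frac1nE\langle B_{t_0},G_0\rangle\ge s+\frac s2\log x$. Let $G_1$ be an
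independent $\mathcal N(0,sI)$ vector, $Y^*=X_1+G_0+G_1$ and
$\alpha=(P+s)/(P+2s)$. Then
\[
\|X_1+B_{t_0}-\alpha Y^*\|^2\le(1-\alpha)^2(P+s)+\alpha^2s-\alpha s\log x
=\alpha s(1-\log x)\le\alpha s/x .
\]
So (\ref{swap}), with $A=X_1+G_0$ and $A'=X_1+B_{t_0}$, gives
$\EP(Y^*)\ge xy(P+2s)$.

Let $u=(1-\lambda)S'/(\lambda P)\le1/16$ and $w=1+2s/P\le3/2$. By the
intermediate value theorem, the equation $\theta=u+w\theta^2$ has a root in
$[u,9u/8]$. For this $\theta$ we have $\gamma=\tau/\lambda^2+2s\theta^2$. Hence
$V$ is distributed as the sum of independent copies of $B_{t_0}/\lambda$ and
$\theta Y^*$, and $\theta P+S'=S'/\lambda+\theta^2wP$. The entropy power
inequality gives
\begin{equation}\label{C2}
\EP(V)\ge x\bigl(S'/\lambda+\theta^2wPy\bigr)
=x(\theta P+S')[1-\omega(1-y)],\qquad
\omega=\frac{\theta^2wP}{\theta P+S'} .
\end{equation}
The hypotheses give $\tau\ge5$ and $v\le1.3P$. Consequently
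\[
\omega\le\frac{\lambda\theta^2wP}{S'}
\le\frac{81}{64}\cdot\frac32\cdot\frac{1-\lambda}{\lambda^2}\cdot\frac\tau P
\le\frac{0.6\,\tau}{P}\le\frac{0.8\,\tau}{1.3\,P}\le\kappa .
\]
They also give $\sigma+1/\gamma\le0.4+0.2\le\lambda^2$. The terms in $I_X$ can
therefore be dropped when we add (\ref{L1}) at $t_0$ to (\ref{L3}). With
(\ref{C1}) and (\ref{C2}), the sum yields
\[
e^{4r}\le\frac{\EP(Y_1)}{y(P+s)}\cdot xs\cdot\frac{P+s}{\lambda(P+S')}
\cdot\frac{\theta P+\nu}{\EP(V)}\cdot\frac{\theta P+S'}{\theta(P+S')}
\le\frac{vS'(P+\nu/\theta)}{(P+S')^2}.
\]
Since $\theta\ge u$, the right side is at most
$vP(S+\nu/(1-\lambda))/(P+S)^2$. This completes the proof.

\section{Proof of Proposition \ref{prop}}\label{app:only}

We use two sumset inequalities for entropy \cite{KM}. For independent
$A,A',A''$, data processing gives
\begin{equation}\label{sub}
h(A+A'+A'')-h(A+A')\le h(A+A'')-h(A).
\end{equation}
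If $Z$ is independent of the pair $(A,A')$, whose members may be dependent,
then
\begin{equation}\label{tri}
h(A-A')\le h(A+Z)+h(A'+Z)-h(Z),
\end{equation}
because $h(A+Z,A'+Z)=h(A-A',A'+Z)\ge h(A-A')+h(Z)$. Every vector whose entropy
appears below has finite power and contains a Gaussian summand, so all the
entropies are finite.

The next lemma says that the sums of a signal that looks Gaussian at some
resolution fall into no more classes modulo $q$ than the points of a lattice
do. Dilates are controlled through (\ref{tri}), as in \cite{GGMT}.

\begin{lemma}\label{lem:dil}
Consider a sequence of zero-mean vectors $X$, of any dimensions, with
$\|X\|^2\le S$ and $h(X+c_0G)\to\hg(S+c_0^2)$ for some $c_0>0$. Let $\Sigma_k$
be a sum of $k$ independent copies of $X$, independent of $X$. For integers
$p\ge0$, $q\ge1$ and any $\delta,\epsilon>0$, there are a $k$ and a
subsequence along which
\[
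h(q\Sigma_k+pX+\delta G)\le h(\Sigma_k+\delta G)+\log q+\epsilon .
\]
\end{lemma}

\begin{IEEEproof}
By (\ref{tal}), $X+c_0G$ can be coupled with $\mathcal N(0,(S+c_0^2)I)$ at
distance $o(1)$ in $\|\cdot\|$. Fix $K$. Replacing the summands by Gaussian
vectors one at a time, we can couple $\Sigma_K+c_0G$ with
$\mathcal N(0,(KS+c_0^2)I)$ at distance $o(1)$. With $c^2=c_0^2+1$, inequality
(\ref{swap}) gives
\begin{equation}\label{D1}
h(\Sigma_K+cG)\ge\hg(KS)-o(1).
\end{equation}

By (\ref{sub}), the increments of $h(\Sigma_l+\delta G)$ are nonincreasing in
$l$. Hence
\[
h(\Sigma_{l+1}+\delta G)-h(\Sigma_l+\delta G)\le\psi(l,\delta)
:=\gf(lS/\delta^2)/l .
\]
Let $Y=\delta G-\Sigma_K'$, where primes denote further independent copies.
For $A$ independent of $Y$, put $d(A)=h(Y+A)-h(Y)$. By (\ref{sub}), $d$ is
subadditive over independent summands. Moreover $d(-X)\le\psi(K,\delta)$ and
$d(\delta'G')\le\gf(\delta'^2/\delta^2)$. Apply (\ref{tri}) with $A=Y+jX$,
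$A'=-X$ and $Z=\delta'G'-\Sigma_l''$. For every $j\ge0$ this gives
\[
d((j+1)X)-d(jX)\le\gf(\delta'^2/\delta^2)+l\,\psi(K,\delta)+\psi(l,\delta').
\]
Let $\epsilon_K$ be the infimum of the right side over $\delta'$ and $l$. It
does not depend on the law or the dimension of $X$. Choosing $\delta'$ small,
then $l$ large, then $K$ large shows that $\epsilon_K\to0$. For
$M=q\Sigma_k+pX$ we obtain
\begin{equation}\label{D2}
h(Y+M)\le h(\Sigma_K+\delta G)+(kq+p)\epsilon_K .
\end{equation}
Let $v_k=(q^2k+p^2)S+\delta^2+c^2$. By data processing and (\ref{D1}),
\begin{equation}\label{D3}
h(Y+M)-h(M+\delta G)=I(\Sigma_K';Y+M)\ge I(\Sigma_K';Y+M+cG')
\ge\hg(KS)-\hg(v_k)-o(1).
\end{equation}

Pass to a subsequence along which
$\varphi(K)=\lim h(\Sigma_K+\delta G)-\hg(KS)$ exists for every $K$. Let
$\ell=\liminf_K\varphi(K)$. Maximum entropy gives $\ell\le0$. Combining
(\ref{D2}) with (\ref{D3}) and letting $K\to\infty$ gives
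\[
\limsup h(M+\delta G)\le\ell+\hg(v_k).
\]
The left side is at least $\hg(\delta^2)$, so $\ell$ is finite. Therefore
\[
\limsup\,[h(M+\delta G)-h(\Sigma_k+\delta G)]
\le\ell-\varphi(k)+\tfrac12\log\frac{v_k}{kS}.
\]
For large $k$ the right side is less than $\log q+\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop}]
The claim is trivial for $p<0$, so let $p\ge0$. Put $R=\frac14\log S$. By
hypothesis there is a sequence of codes with $\nu\to0$ and $r\ge R-o(1)$. Each
code has finite transmit power, and the powers and block lengths may vary
along the sequence. All limits below are taken along this sequence, with the
other parameters fixed.

\emph{Step 1: Conditions for equality.} Let
\[
D(t)=\hg(\lambda^2S+t)-h(B_t)\ge0,\qquad
f(t)=\tfrac12\log\frac{(\lambda^2S+t)((1-\lambda)^2S+t)}{t}.
\]
The function $f$ attains its minimum $2R$ at $t_*=\lambda(1-\lambda)S\ge1$.
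For each $t\ge1$, inequality (\ref{L1}) gives
\[
r+I_X(\lambda^2)+D(t)+\Gamma(t)\le f(t)+o(1).
\]
Compare this with (\ref{L2}), noting that
$\sigma\to(1-\lambda)^2<\lambda^2$. We find
\begin{equation}\label{eq}
I_X(\sigma)\to R,\qquad I_X(\lambda^2)\to R,\qquad I(T;Y_2)\to0,\qquad
D(t_*)\to0,
\end{equation}
and, for $\epsilon>0$,
\begin{equation}\label{eq2}
\limsup\Gamma(t_*+\epsilon)\le f(t_*+\epsilon)-f(t_*)=O(\epsilon^2).
\end{equation}
Since $I_X$ is concave and nondecreasing, (\ref{eq}) implies that
$I_X(s)\to R$ for every fixed $s\ge\lambda^2$.

Fix $\delta\in(0,1)$ and let $Y_\delta=X_1+X+\delta G'$. Once $\nu\le\delta^2$,
this is a degraded version of $Y_2$. Thus
\begin{equation}\label{absorb}
h(Y_\delta)-h(X_1+\delta G')=I(X;Y_\delta)
\le I(T;Y_2)+I_X(\sigma+\delta^{-2})-I_X(\sigma)\to0 .
\end{equation}

\emph{Step 2: Given the message, the receiver can estimate $X_1$.} We show
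that $\mu=\operatorname{mmse}(X_1|Y_1,W)$ tends to zero. Let $\zeta_t$ be the
score of $B_t$, let $J_t=\|\zeta_t\|^2$ be its Fisher information, and let
$s_t=\lambda^2S+t$. The score of $X_1+B_t$ given $W$ is
$E[\zeta_t|X_1+B_t,W]$. De Bruijn's identity \cite{CT} and
$E\langle\zeta_t,B_t\rangle=-n$ give
\[
2\Gamma'(t)=\operatorname{mmse}(\zeta_t|X_1+B_t,W),\qquad
-2D'(t)=J_t-1/s_t\ge\|\zeta_t+B_t/s_t\|^2 .
\]
For $t\ge1$ we have
$\operatorname{mmse}(B_t|X_1+B_t,W)=\operatorname{mmse}(X_1|X_1+B_t,W)\ge\mu$.
Writing $B_t/s_t$ as the difference of $\zeta_t+B_t/s_t$ and $\zeta_t$, we get
$\mu/s_t^2\le4(\Gamma'(t)-D'(t))$. Integration over $[t_*,t_*+\epsilon]$
yields
\[
\epsilon\mu\le4s_{t_*+\epsilon}^2\,[\Gamma(t_*+\epsilon)+D(t_*)].
\]
By (\ref{eq}) and (\ref{eq2}), $\limsup\mu=O(\epsilon)$. Hence $\mu\to0$.

\emph{Step 3: A lower bound on $h(Y_1)$.} We have $I(W;Y_\delta)\le I(W;Y_2)$
and
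\[
I(X_1;Y_\delta|W)\le I(X_1;X_1+\delta G'|W)\le I(X_1;Y_1|W)+\gf(\mu/\delta^2).
\]
Adding these gives $I(X_1;Y_\delta)\le I(X_1;Y_1)-R+o(1)$. Here
\[
I(X_1;Y_\delta)=h(Y_\delta)-\hg(\delta^2)-I_X(\delta^{-2}),\qquad
I(X_1;Y_1)=h(Y_1)-\hg(1)-I_X(\lambda^2).
\]
Both terms in $I_X$ tend to $R$, and $h(Y_\delta)\ge h(X_1+\delta G)$.
Therefore
\begin{equation}\label{low}
h(Y_1)-h(X_1+\delta G)\ge R-\log\delta-o(1).
\end{equation}

\emph{Step 4: An upper bound on $h(Y_1)$.} Write $Y_1=X_1+\frac pqX+\tilde Z$,
where $\tilde Z=(\lambda-p/q)X+Z_1$. Then
$\|\tilde Z\|^2\le\beta:=1+(\lambda-p/q)^2S$. By (\ref{tri}) with
$A'=-\tilde Z$ and $Z=\delta G$,
\begin{equation}\label{U1}
h(Y_1)\le h\bigl(X_1+\tfrac pqX+\delta G\bigr)+\gf(\beta/\delta^2).
\end{equation}
Since $D(t_*)\to0$, Lemma~\ref{lem:dil} applies with $c_0^2=t_*/\lambda^2$.
Fix $\epsilon>0$, and take the $k$ and the subsequence that the lemma
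provides, with $\Sigma_k$ independent of $(X_1,X)$. Adding $\Sigma_k$ cannot
decrease entropy, so (\ref{sub}) gives
\begin{equation}\label{U2}
h\bigl(X_1+\tfrac pqX+\delta G\bigr)\le h(X_1+\Sigma_k+\delta G)
+h\bigl(\Sigma_k+\tfrac pqX+\delta G\bigr)-h(\Sigma_k+\delta G).
\end{equation}
By (\ref{sub}) and (\ref{absorb}), the first term on the right is at most
$h(X_1+\delta G)+o(1)$. For $M=q\Sigma_k+pX$, data processing gives
$I(M;M+q\delta G)\le I(M;M+\delta G)$. Hence
\[
h\bigl(\Sigma_k+\tfrac pqX+\delta G\bigr)=h(M+q\delta G)-\log q
\le h(M+\delta G)\le h(\Sigma_k+\delta G)+\log q+\epsilon .
\]
Substituting in (\ref{U2}) and (\ref{U1}), we obtain
\[
h(Y_1)-h(X_1+\delta G)\le\log q+\epsilon+\gf(\beta/\delta^2)+o(1).
\]
Together with (\ref{low}), this gives
$R\le\log q+\epsilon+\frac12\log(\beta+\delta^2)$. Letting $\epsilon$ and
$\delta$ tend to zero yields $\sqrt S\le q^2\beta=q^2+(q\lambda-p)^2S$.
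\end{IEEEproof}

\end{document}
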